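# Noisy Gradual Averaging Finds Global Minima That FedAvg Misses for Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated annealing-based federated learning (SAFL) lets each device accept only a fraction of the server's model, in the hope that the federation will escape poor local minima. We prove that this soft update does so, when all $n$ devices participate and add Gaussian noise of a small fixed temperature to their gradients. The losses are smooth, are confined as by weight decay, and may have any number of local minima. They are either identical, or have quadratic growth around intersecting sets of minimizers that are all equal or all convex. The global model then reaches any fixed accuracy with probability $1-\delta$ in $O(\log^4(n/\delta))$ rounds, provided that $n\ge\operatorname{polylog}(n/\delta)$. The constants depend on the landscape, the dimension and the accuracy. In contrast, low-temperature federated averaging (FedAvg) started near a symmetric nondegenerate local minimum stays there for $e^{\Omega(n)}$ rounds, under every schedule of local steps and stable learning rates. On an explicit loss, it stays for $e^{\Omega(n/\tau_{\max})}$ rounds at all temperatures up to any $\tau_{\max}\ge1$. On a class of one-dimensional losses, Langevin simulated annealing needs $\delta^{-\Omega(1)}$ gradients under every deterministic schedule, while the whole federation needs $\operatorname{polylog}(1/\delta)$.

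## I. Introduction

In federated learning (FL), many devices train one model while their data stay where they were collected. The standard technique is federated averaging (FedAvg) [1]. Each device trains locally, the server averages the results, and each device overwrites its model with the average.

Nguyen, Kim, and Shim [2] questioned the last step. Their simulated annealing-based FL (SAFL) lets a device keep part of its own model while the global model is immature. They motivate this rule by a picture in which the server feedback leads into a local minimum and the retained model leads to the global one. Their theorems, however, assume strong convexity or strong quasi-convexity, where no such trap exists, and give the rate already known for FedAvg. The motivating question was left open: can gradual acceptance find a global minimum that FedAvg cannot?

An informal example shows why it might. Take an even loss on the line with global minima at $\pm1$ and a shallower minimum at $0$. Start all devices at $0$, with noise of temperature $\tau$. After short local training, the devices are still near $0$. After long local training, half are near $1$ and half near $-1$. Either way the average is near $0$, and FedAvg sends everyone back to the trap.

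Suppose instead that each device feels a weak pull of strength $\kappa$ toward the global model $y$. The wells at $\pm1$ then receive weights proportional to $e^{\pm\kappa y/\tau}$, and the average moves toward
$$
\tanh(\kappa y/\tau).
$$
If $\kappa\gg\tau$, any imbalance is amplified until the devices agree. If $\kappa\ll1$, the pull is too weak to hold them in the shallow well. The choice $\kappa=\sqrt\tau$ meets both requirements. We show that it works for general landscapes in any fixed dimension.

Softly coupled models are familiar from elastic averaging [3] and replicated annealing [4], [5]. Their link with the *local entropy* is also known [4], [6], [7], and the example above is the classical mean-field phase transition [8]. Guarantees of global optimality have come from other mechanisms. Distributed annealing converges asymptotically under a slowly vanishing temperature [9]. Faster methods compare loss values and select the best model [10], [11].

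For quadratically coupled particles at a fixed temperature, local convergence is known [12], as are exit times from stable states that are exponential in $n$ [13]. Exit from saddles has been studied in a toy model [14]. Recent methods leave stationary states by adding a macroscopic perturbation [15], [16]. We know of no earlier result in which soft averaging alone reaches a global minimum of a general landscape in polylogarithmic time, or is separated from every local-step schedule of FedAvg.

Our contributions are the following.

- We prove that noisy SAFL reaches the global minimum, to any fixed accuracy, in $O(\log^4(n/\delta))$ rounds (Section III). This holds for smooth confined losses that are identical, or heterogeneous in the sense of **A3** below, when $n\ge\operatorname{polylog}(n/\delta)$. No loss value is ever evaluated.
- We prove that FedAvg stays in a symmetric trap for exponentially many rounds, even with adaptive and unbounded local training (Section IV). The result covers every such trap at low temperature, including the zero network in a class of deep networks. For one explicit loss it covers all temperatures $o(n)$, with an exponent that scales accordingly.
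- We show that, on a class of one-dimensional losses, the federation uses exponentially fewer gradients than Langevin annealing with any deterministic schedule (Section V).

We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $B(x,r)$ is a closed ball. We write $\operatorname{avg}_k=\frac1n\sum_{k=1}^n$. The Wasserstein distances are $W_1$ and $W_2$. The Kullback–Leibler and chi-square divergences are $\mathrm{KL}$ and $\chi^2$.

## II. SAFL with Noisy Local Updates

Device $k$ has a loss $F_k:\mathbb R^d\to\mathbb R$, and the goal is to minimize $F=\operatorname{avg}_kF_k$. In round $t$, every device computes
$$
z_t^{(k)}=w_{t-1}^{(k)}-\alpha\nabla F_k(w_{t-1}^{(k)})+\sqrt{2\alpha\tau}\,\zeta_t^{(k)},\tag{1}
$$
where the $\zeta_t^{(k)}$ are independent standard Gaussian vectors. The server returns $\bar z_t=\operatorname{avg}_kz_t^{(k)}$, and the device sets
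$$
w_t^{(k)}=\epsilon\bar z_t+(1-\epsilon)z_t^{(k)},\qquad \epsilon=\alpha\kappa,\quad\kappa=\sqrt\tau.\tag{2}
$$
The output after $T$ rounds is $\bar z_T$. Note that $\operatorname{avg}_kw_t^{(k)}=\bar z_t$.

Rule (2) is the perturbation state of [2]. Our setting differs from theirs in two ways. First, the noise is Gaussian rather than due to data sampling. Second, in [2] each coordinate uses (2) with probability $e^{-t/L}$ and is otherwise overwritten. We take $L=\infty$. The two rules agree for $T$ rounds with probability at least $1-ndT^2/L$, so the results carry over to very large $L$. We make no claim for moderate $L$.

A device pulled toward a fixed point $y$ has, in continuous time, the equilibrium density
$$
\pi_k^y(x)=\frac1{Z_k(y)}\exp\Big(-\frac{F_k(x)}\tau-\frac{\|x-y\|^2}{2\kappa}\Big).
$$
Let $b(y)$ and $\Sigma(y)$ be the averages over $k$ of the mean and the covariance of $\pi_k^y$. The negative local entropy is $\Phi(y)=-\operatorname{avg}_k\log Z_k(y)$. It satisfies
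$$
\nabla\Phi(y)=\frac{y-b(y)}\kappa,\qquad\nabla^2\Phi(y)=\frac{\kappa I-\Sigma(y)}{\kappa^2}.
$$
Thus $\Phi$ has a direction of negative curvature wherever the devices are undecided between distant wells.

## III. Global Convergence Analysis of SAFL

Let $\mathcal M_k$ and $\mathcal M$ be the sets of global minimizers of $F_k$ and $F$. We use three assumptions.

- **A1** Each $F_k$ is non-negative, and some $w_*$ satisfies $F_k(w_*)=0$ for all $k$.
- **A2** For some $\beta\ge1$ and $\lambda,G>0$, each Hessian $\nabla^2F_k$ is bounded by $\beta$ and is $\beta$-Lipschitz, and $\|\nabla F_k(w)-\lambda w\|\le G$ for all $w$.
- **A3** One of the following holds.
  - (a) All $F_k$ equal a fixed loss $F$.
  - (b) For some $\mu>0$, $F_k\ge\frac\mu2\operatorname{dist}(\cdot,\mathcal M_k)^2$ for all $k$, and $\mathcal M_1=\dots=\mathcal M_n$.
  - (c) The growth condition in (b) holds, and every $\mathcal M_k$ is convex.

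Assumption **A1** is the one in [2], and it is only a normalization in case (a). Assumption **A2** describes weight decay plus a smooth Lipschitz data term. It places all minimizers in $B(0,G/\lambda)$. We take the initial models in this ball too, which can be arranged by enlarging $G$.

No case of **A3** restricts the number of local minima. In (b), the common set may be disconnected or curved, and the local minima may differ from device to device. In (c), no single device need be able to identify a minimizer of $F$.

**Theorem III.1.** *Assume **A1**–**A3**. For every $\xi>0$ there is $\tau_0>0$, independent of $n$, with the following property. For each $\tau\in(0,\tau_0]$ there are $c_1,C_1,C_2>0$, depending only on $d,\beta,\lambda,G,\tau$, such that if*
$$
\delta\in(0,\tfrac13],\quad\Lambda=\log\frac n\delta,\quad n\ge C_2\Lambda^{C_2},\quad\alpha=\frac{c_1}{\Lambda^2},\quad T=\lceil C_1\Lambda^4\rceil,
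$$
*then (1)–(2), started from arbitrary models in $B(0,G/\lambda)$, satisfies*
$$
P\big(F(\bar z_T)\le\xi\big)\ge1-\delta.
$$

**Remark III.2.** We do not track the constants. As in classical annealing, they can be exponentially large in $1/\tau$, because each device must cross barriers. The theorem says that the federation adds only a polylogarithmic factor to a cost that is independent of $n$. Under quadratic growth, one temperature serves for all accuracies.

**Corollary III.3.** *Assume also that $F\ge\frac\mu2\operatorname{dist}(\cdot,\mathcal M)^2$, which is automatic in case (b). Apply Theorem III.1 with $\xi=\mu^3/(8\beta^2)$. Then continue with $\epsilon=1$, $\tau=0$ and $\alpha=\mu/(2\beta^2)$. With probability at least $1-\delta$, for all $j\ge0$,*
$$
\operatorname{dist}(\bar z_{T+j},\mathcal M)^2\le\big(1-\mu^2/(4\beta^2)\big)^j.
$$

*Proof.* See Appendix E.

**Remark III.4.** The theorem allows all devices to start in the same trap. It also allows them to start evenly split among different global minima. In the second case, their own independent noise breaks the tie.

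We now prove Theorem III.1. In this section and in Appendices B–D, $c$ and $C$ denote positive constants that depend only on $d,\beta,\lambda,G,\tau$. We take $\kappa\le1/2$ and $c_1\le1/(2\beta)$. The phrase "for large $n$" means that $C_2$ is chosen last and sufficiently large. Set
$$
R=G/\lambda+3,\qquad Q(y)=\tfrac12\operatorname{avg}_k\operatorname{dist}(y,\mathcal M_k)^2,
$$
and define the approximate local minima of $\Phi$ by
$$
\mathcal L=\{y\in B(0,R):\ \|y-b(y)\|\le\sqrt\kappa,\ \|\Sigma(y)\|\le3\kappa\}.
$$
Call a state *bounded* if $\|\bar z_t\|\le R-2$ and $\operatorname{avg}_k\|w_t^{(k)}\|^2\le8R^2+8d\tau/\lambda$. Divide the rounds into epochs of length $H=\lceil C_3\Lambda/\alpha\rceil$, where $C_3$ is a sufficiently large constant.

The first lemma shows that the spurious minima of the losses disappear from $\Phi$.

**Lemma III.5.** *As $\tau\to0$, both $\sup_{B(0,R)}|\kappa\Phi-Q|$ and $\sup_{\mathcal L}Q$ tend to zero, uniformly in $n$.*

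*Proof.* See Appendix A.

The second lemma gives an energy that nearly decreases along the run.

**Lemma III.6.** *For large $n$, the following holds with probability at least $1-\delta/2$. All states up to round $T$ are bounded. On $[0,\alpha T]$ there are absolutely continuous functions $\nu(s)\in\mathbb R^d$ and $\mathcal E(s)\in\mathbb R$, and a function $\mathcal I(s)\ge0$, such that, with $\omega(s)=C(e^{-cs}+\sqrt\alpha)$,*
$$
\|\nu(s)-\bar z_{\lceil s/\alpha\rceil}\|\le\omega(s),\qquad\|\nu'\|\le\sqrt{\mathcal I}+\omega,\tag{3}
$$
$$
\Phi(\nu)\le\mathcal E\le\Phi(\nu)+C\mathcal I,\qquad\|\nu-b(\nu)\|^2\le C\mathcal I,\tag{4}
$$
$$
\mathcal E(0)\le C,\qquad\mathcal E'\le-\tfrac\tau2\mathcal I+\omega^2.\tag{5}
$$

*Proof.* See Appendix C.

The third lemma shows that an undecided federation cannot stay still.

**Lemma III.7.** *There is a constant $\eta>0$ such that the following holds for large $n$. Suppose that an epoch starts in a bounded state whose global model $y_0$ satisfies $\|\Sigma(y_0)\|\ge2\kappa$. Then, with conditional probability at least $1/3$, the global model leaves $B(y_0,\eta)$ during the epoch.*

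*Proof.* See Appendix D.

*Proof of Theorem III.1.* We choose a small constant $\eta_1$, then a large constant $C_4$, and then a small $c_1$. Put $C_1=4C_3C_4/c_1$. The run then contains at least $J=\lceil C_4\Lambda\rceil$ epochs, and $\alpha^2T\le5c_1C_3C_4$.

For small $c_1$ and large $n$, it follows that $\int_{\alpha H}^{\alpha T}\omega^2\le1$. Also $\Phi\ge-C$, since $F_k\ge0$. Hence (4) and (5) give
$$
\int_0^{\alpha T}\mathcal I(s)\,ds\le C,
$$
with $C$ independent of $\eta_1$ and $C_4$.

Call an epoch *quiet* if the integral of $\mathcal I$ over it is at most $\eta_1^2/(\alpha H)$. At most $C\Lambda/\eta_1^2$ epochs are not quiet. Call an epoch *stuck* if the hypothesis of Lemma III.7 holds and the global model stays in $B(y_0,\eta)$. Given the past, an epoch is stuck with probability at most $2/3$.

By the Azuma–Hoeffding inequality, at least $J/6$ of the first $J$ epochs are not stuck, except with probability $e^{-J/18}\le\delta/2$. So for large $C_4$, with probability at least $1-\delta$, Lemma III.6 applies and some epoch after the first is quiet and not stuck.

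Consider that epoch. By (3) and the Cauchy–Schwarz inequality, both $\nu$ and the global model stay within
$$
\eta_1+(\alpha H+2)\,\omega(\alpha H)\le\eta_1+C\sqrt{c_1}
$$
of its starting point $y_0$. We make this less than $\eta$. Since the epoch is not stuck, $\|\Sigma(y_0)\|<2\kappa$.

At some time $s$ in the epoch, $\mathcal I(s)\le\eta_1^2/(\alpha H)^2$. The functions $\Sigma$ and $\Phi$ are $C$-Lipschitz on $B(0,R)$ (Appendix B). Therefore (4) gives $\nu(s)\in\mathcal L$ for small $\eta_1,c_1$ and large $n$. Using (3)–(5) once more,
$$
\Phi(\bar z_T)\le\mathcal E(\alpha T)+1\le\mathcal E(s)+2\le\sup_{\mathcal L}\Phi+3.
$$
Finally, smoothness gives $F\le\beta Q$. Hence
$$
F(\bar z_T)\le\beta\Big(\sup_{\mathcal L}Q+3\kappa+2\sup_{B(0,R)}|\kappa\Phi-Q|\Big).
$$
By Lemma III.5, this is at most $\xi$ for small $\tau$. ∎

## IV. Lower Bound for FedAvg

We give FedAvg the same noisy gradients and free local computation. In round $t$, every device starts at $\bar z_{t-1}$ and takes $q_t$ steps of (1), with learning rate $\alpha_t\le1/(2\beta)$ and temperature $\tau_t\ge0$. The server averages the results. It may choose $(q_t,\alpha_t,\tau_t)$ as any function of the past, with no upper bound on $q_t$.

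A symmetric trap is described by the following assumption.

- **A4** Every $F_k$ is invariant under a group $\Gamma$ of orthogonal matrices that has no nonzero common fixed vector. Moreover, $\nabla^2F_k(0)\succeq2\mu_0I$ for some $\mu_0>0$.

Our explicit example uses a smooth function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=1$ that vanishes on $[1,\infty)$. With $e_1$ the first coordinate vector, let
$$
F(w)=\tfrac12\|w\|^2-10\,\phi(\|w-4e_1\|^2)-10\,\phi(\|w+4e_1\|^2)+\text{const},\tag{6}
$$
where the constant makes $\min F=0$. This loss satisfies **A2** and **A4**, with $\Gamma=\{\pm I\}$ and constants independent of $d$. It is at least $2$ on the unit ball.

**Theorem IV.1.** *Consider either of the following cases.*

1. *Assumptions **A2** and **A4** hold, $0<a\le\mu_0/(2\beta)$, and every $\tau_t$ is at most a sufficiently small constant independent of $n$. Put $\tau_{\max}=1$.*
2. *Every $F_k$ is the loss (6) in a sufficiently large fixed dimension, $a=1$, and $\tau_t\le\tau_{\max}$ for an arbitrary $\tau_{\max}\ge1$.*

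*There is $c>0$, independent of $n$, $\tau_{\max}$ and the schedule, with the following property. If $n\ge\tau_{\max}/c$ and $\|\bar z_0\|\le3a/4$, then FedAvg satisfies, for every $T$,*
$$
P\Big(\max_{t\le T}\|\bar z_t\|>a\Big)\le(T+1)\,e^{-cn/\tau_{\max}}.
$$

**Remark IV.2.** Deep networks have such traps. Take a bias-free $\tanh$ network with at least three layers, a smooth loss on a finite dataset, and weight decay $\frac\lambda2\|w\|^2$. Pass each weight through $\tanh$ before use, so that **A2** holds. Negating two consecutive layers preserves the output. The output is $O(\|w\|^3)$, so the Hessian at zero is $\lambda I$. Thus **A4** holds. When all devices have this loss and start near zero, low-temperature FedAvg stays near the zero network for $e^{\Omega(n)}$ rounds, while Theorem III.1 applies to SAFL.

**Remark IV.3.** For SAFL, a logarithm of $n$ is necessary under **A4** when $0\notin\mathcal M$. Start all devices at zero, and compare with the same run in which $\bar z_t$ is replaced by zero in (2). The comparison devices are independent and centered, so their average has expected norm $O(n^{-1/2})$. In each round, the largest discrepancy between the runs is at most doubled and then increased by the norm of that average. Hence $E\|\bar z_t\|=O(2^t/\sqrt n)$.

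The main step toward Theorem IV.1 is that local training contracts the mean, whether or not individual devices escape.

**Lemma IV.4.** *In either case of Theorem IV.1, there is $c_0\in(0,1/3]$ with the following property. Let $X_q$ be the result of $q$ local steps from $x\in B(0,a)$, with any admissible $\alpha$ and $\tau$. Then*
$$
\|EX_q\|\le(1-c_0s)\max\{\|x\|,3a/4\},\qquad s=\min\{\alpha q,1\}.
$$

*Proof.* See Appendix F.

*Proof of Theorem IV.1.* Condition on the past, with $x=\bar z_{t-1}\in B(0,a)$, and put $m=\max\{\|x\|,3a/4\}$.

By **A2**, each local result is the sum of three terms. The first is $(1-\alpha\lambda)^qx$. The second is Gaussian with coordinate variance at most $C\tau_{\max}s$. The third has norm at most $Cs$. The devices are conditionally independent, so for some constant $C'$ and all $v$,
$$
E\exp\langle v,\bar z_t-E\bar z_t\rangle\le\exp\big(C'\tau_{\max}s\|v\|^2/(2n)\big).
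$$
Let $\vartheta=c_0n/(2C'\tau_{\max})$. Use the identity $e^{\vartheta\|z\|^2}=E_g\exp(\sqrt{2\vartheta}\langle g,z\rangle)$, where $g$ is standard Gaussian. Together with Lemma IV.4, it gives
$$
Ee^{\vartheta\|\bar z_t\|^2}\le(1-c_0s)^{-d/2}\exp\Big(\frac{\vartheta\|E\bar z_t\|^2}{1-c_0s}\Big)\le e^{c_0sd+\vartheta(1-c_0s)m^2}.
$$
If $n/\tau_{\max}$ is large enough, then $\vartheta m^2\ge d$. The right-hand side is then at most
$$
e^{\vartheta m^2}\le e^{\vartheta\|x\|^2}+e^{9\vartheta a^2/16}.
$$
Stop the process when it first leaves $B(0,a)$. After $T$ rounds, the stopped exponential has expectation at most $(T+1)e^{9\vartheta a^2/16}$. By Markov's inequality, the exit probability is at most $(T+1)e^{-7\vartheta a^2/16}$. ∎

## V. Comparison with Simulated Annealing

Theorem IV.1 leaves open temperatures of order $n$. With identical losses and one local step, FedAvg is then Langevin simulated annealing:
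$$
x_t=x_{t-1}-\alpha_t\nabla F(x_{t-1})+\sigma_t\zeta_t,\qquad x_0=0,\tag{7}
$$
where $\sigma_t^2=2\alpha_t\tau_t/n$. On finite state spaces, the failure probability of annealing is known to decay at best polynomially [17]. We need the following counterpart for (7).

**Theorem V.1.** *Let $d=1$, and let $F$ be even and satisfy **A2**. Suppose that $F'(r_1)>0>F'(r_2)$ and $\mathcal M\subset\{r_1<|x|<r_2\}$ for some $0<r_1<r_2$. There are $\gamma,c,C>0$ such that, for all deterministic $\alpha_t\in(0,1/\beta]$, $\sigma_t\ge0$ and $T\ge1$,*
$$
P\big(\operatorname{dist}(x_T,\mathcal M)>\gamma\big)\ge cT^{-C}.
$$

*Proof.* See Appendix G.

Thus (7) needs $\delta^{-\Omega(1)}$ gradients to reach confidence $1-\delta$. Theorem III.1 allows $n=\operatorname{polylog}(1/\delta)$, so SAFL needs only $\operatorname{polylog}(1/\delta)$ gradients over all devices. In one dimension, restarting annealing and keeping the best result is also efficient [11]. That remedy fails when many choices must be correct at once.

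**Corollary V.2.** *Let every device have the loss $\sum_{i=1}^DF(w_i)$, with $F$ as in Theorem V.1 and $D$ large. Call a point successful if every coordinate is within $\gamma$ of $\mathcal M$. SAFL finds a successful point with probability at least $1-1/D$, using $\operatorname{polylog}D$ gradients in total. A run of (7) with a deterministic schedule and at most $D^{c'}$ steps ends at a successful point with probability at most $e^{-\sqrt D}$, for some $c'>0$.*

*Proof.* Both algorithms act independently on the coordinates. For SAFL, apply Theorem III.1 to each coordinate, with $\delta=D^{-2}$ and a small fixed $\xi$, and take a union bound. For (7), the success probability is at most $(1-cT^{-C})^D$. ∎

This corollary compares annealing mechanisms. It is not a lower bound against algorithms that exploit separability.

## VI. Conclusion

With Gaussian local noise, the soft update of SAFL performs global optimization under **A1**–**A3**. A pull of strength $\sqrt\tau$ is too weak to preserve spurious minima and strong enough to make disagreement unstable. On symmetric traps, replacing this pull by overwriting raises the number of rounds from polylogarithmic to exponential in $n$. We have not treated partial participation, data-sampling noise, moderate $L$, or sets of minimizers that are both distinct and nonconvex.

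## Appendix A: Proof of Lemma III.5

Here $C_0$ denotes constants independent of $\tau$ and $n$, and $y\in B(0,R)$. Recall that $\tau=\kappa^2$.

*Cases (b) and (c).* Let $\mathcal N_k$ be a maximal $\kappa$-separated subset of $\mathcal M_k$, so $|\mathcal N_k|\le(C_0/\kappa)^d$. Let $a(x)$ be a point of $\mathcal N_k$ nearest to $x$. On the cell $\{x:a(x)=a\}$, put $u=\|x-a\|/\kappa$. Then
$$
\tfrac\mu2(u-1)_+^2\le\frac{F_k(x)}\tau\le\tfrac\beta2u^2,
$$
$$
-2Ru\le\frac{\|x-y\|^2-\|a-y\|^2}{2\kappa}\le2Ru+\tfrac12u^2.
$$
The cell contains the open ball of radius $\kappa/2$ around $a$. Hence its contribution to $Z_k(y)$ is within a factor $C_0$ of $\kappa^de^{-\|a-y\|^2/(2\kappa)}$. The upper bound still holds with an extra factor $u^2$ in the integrand.

Consequently, for $X\sim\pi_k^y$ we have $E\|X-a(X)\|^2\le C_0\kappa^2$. Also, the law of $a(X)$ is pointwise within a factor $C_0$ of the distribution
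$$
\varpi_k(a)\propto e^{-\|a-y\|^2/(2\kappa)},\qquad a\in\mathcal N_k.
$$
Since $0\le\min_a\|a-y\|^2-\operatorname{dist}(y,\mathcal M_k)^2\le C_0\kappa$, summing over the cells gives
$$
|\kappa\Phi(y)-Q(y)|\le C_0\kappa\log(1/\kappa).
$$

Now let $y\in\mathcal L$. In case (b), use the same net for all devices, so that all $\varpi_k$ coincide. Some $\pi_j^y$ has covariance of trace at most $3d\kappa$. Let $p$ be its mean. The comparison for device $j$ gives
$$
\sum_a\varpi_j(a)\|a-p\|^2\le C_0\kappa.
$$
In particular, $\operatorname{dist}(p,\mathcal M)^2\le C_0\kappa$. The comparison for any other device gives $E_{\pi_k^y}\|X-p\|^2\le C_0\kappa$. Thus $\|b(y)-p\|^2\le C_0\kappa$, and $Q(y)\le C_0\kappa$.

In case (c), let $p_k$ be the projection of $y$ onto $\mathcal M_k$. Convexity gives $\|a-p_k\|^2\le\|a-y\|^2-\|p_k-y\|^2$ for $a\in\mathcal N_k$. The entropy of $\varpi_k$ is at most $\log|\mathcal N_k|$, so
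$$
\sum_a\varpi_k(a)\|a-y\|^2\le\min_a\|a-y\|^2+2\kappa\log|\mathcal N_k|.
$$
Hence $\|b(y)-\operatorname{avg}_kp_k\|^2\le C_0\kappa\log(1/\kappa)$. The function $Q$ is convex, vanishes at $w_*$, and has gradient $y-\operatorname{avg}_kp_k$. Therefore
$$
Q(y)\le2R\|\nabla Q(y)\|\le C_0\sqrt{\kappa\log(1/\kappa)}.
$$

*Case (a).* Integrating over a ball of radius $\kappa/2$ around a nearest minimizer gives $Z(y)\ge\kappa^de^{-Q(y)/\kappa}/C_0$.

Fix $r\in(0,1)$. On $\{\operatorname{dist}(\cdot,\mathcal M)\ge r\}$, the loss is at least some $\Delta>0$. This set contributes at most $C_0e^{-\Delta/\kappa^2}$ to $Z(y)$, which is $o(Z(y))$ uniformly in $y$. Its complement contributes at most
$$
C_0\exp\big(-(\operatorname{dist}(y,\mathcal M)-r)_+^2/(2\kappa)\big).
$$
Since $r$ is arbitrary, $\kappa\Phi\to Q$ uniformly.

If $y\in\mathcal L$, then $E_{\pi^y}\|X-y\|^2\le(3d+1)\kappa$. For small $\kappa$, both $B(y,r)$ and $\{\operatorname{dist}(\cdot,\mathcal M)<r\}$ have $\pi^y$-mass above $1/2$. They therefore intersect, and $Q(y)\le2r^2$. ∎

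## Appendix B: A Device with Prescribed Feedback

We first record the functional inequalities that we use [18]. Suppose that $\pi\propto e^{-V_1-V_2}$, where $\nabla^2V_1\succeq mI$ and $V_2$ has oscillation at most $o$. Then the logarithmic Sobolev inequality
$$
\mathrm{KL}(\rho\|\pi)\le\frac{e^o}{2m}\int\|\nabla\log(\rho/\pi)\|^2\rho
$$
holds. It implies the Poincaré inequality and the transport inequality $W_2(\rho,\pi)^2\le C\,\mathrm{KL}(\rho\|\pi)$, with constants depending only on $e^o/m$.

The function $F_k-\frac\lambda2\|\cdot\|^2$ is $G$-Lipschitz. Convolving it with a Gaussian of standard deviation $2G/\lambda$ changes it by a bounded amount and makes its Hessian at most $\lambda/2$ in norm. So all three inequalities hold for $\pi_k^y$, uniformly in $k$ and $y$. For $y\in B(0,R)$, the third moments of $\pi_k^y$ are uniformly bounded. Differentiating in $y$ then shows that $\Phi$ and $\Sigma$ are $C$-Lipschitz there.

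A *control* is a deterministic sequence $y=(y_t)_{t\ge1}$ in $B(0,R)$. It defines the chain
$$
X_t=(1-\epsilon)\big(X_{t-1}-\alpha\nabla F_k(X_{t-1})+\sqrt{2\alpha\tau}\,\zeta_t^{(k)}\big)+\epsilon y_t.
$$
Substituting the realized sequence $\bar z_t$ for $y_t$ recovers $w_t^{(k)}$. With $\theta=(1-\epsilon)(1-\alpha\lambda)$, assumption **A2** gives
$$
X_t=\theta^tX_0+N_t+U_t,\qquad\|U_t\|\le R(1-\theta^t).\tag{8}
$$
Here $N_t$ is centered Gaussian, does not depend on the control or on $X_0$, and has coordinate variance at most $2\tau/\lambda$.

Let $\ell=\lceil1/\alpha\rceil$. For two starting points $x$ and $x'$, we claim that
$$
\chi^2\big(X_\ell(x')\,\|\,X_\ell(x)\big)\le\exp\big((3+\beta)^2\|x-x'\|^2/\tau\big)-1.\tag{9}
$$
Indeed, the path $X_j(x)+(1-j/\ell)(x'-x)$ starts at $x'$ and ends at $X_\ell(x)$. It obeys the same recursion after a predictable shift of $\zeta_j^{(k)}$ of norm at most $(3+\beta)\|x-x'\|\sqrt{\alpha/(2\tau)}$. The Gaussian change of measure gives (9). The same proof applies when $\epsilon=0$, for any $\tau>0$.

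**Lemma B.1.** *For any control and any $1$-Lipschitz function $g$, the function $x\mapsto Eg(X_t(x))$ is $Ce^{-c\alpha t}$-Lipschitz.*

*Proof.* We use a Harris-type coupling, as in [19], on blocks of $\ell$ steps. Let $r$ be the distance between two chains at the start of a block.

If $r\ge4R$, use the same noise. By (8), the distance shrinks by a fixed factor. If $r<4R$, use a maximal coupling. Two laws overlap by at least $\frac12(1+\chi^2)^{-1}$, so by (9) the chains meet with probability at least some $p_0>0$. By (8), their expected final distance is at most some $C'$.

In both cases the cost $(2C'/p_0+r)\mathbf 1_{\{r>0\}}$ contracts in expectation by a fixed factor. Hence $h(x)=E[g(X_t)\mid X_\ell=x]$ satisfies
$$
|h(x)-h(x')|\le Ce^{-c\alpha t}(1+\|x-x'\|).
$$
By (8), $h(X_\ell(x))$ has standard deviation at most $Ce^{-c\alpha t}$. The Cauchy–Schwarz inequality and (9) now give the claim for $\|x-x'\|\le1$, which suffices. Incomplete blocks, including the case $t<\ell$, cost a factor of at most $e^{2\beta}$. ∎

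For a second control $y'$, consider the diffusion
$$
dY_s=-\big(\nabla F_k(Y_s)+\kappa(Y_s-y'_{\lceil s/\alpha\rceil})\big)ds+\sqrt{2\tau}\,dW_s.\tag{10}
$$

**Lemma B.2.** *If $E\|Y_0\|^2\le C$, then*
$$
W_1(X_t,Y_{\alpha t})\le C\Big(e^{-c\alpha t}W_1(X_0,Y_0)+\sqrt\alpha+\max_{i\le t}\|y_i-y_i'\|\Big).
$$

*Proof.* The continuous version of (8) bounds the second moments of $Y$ uniformly in time. Start the chain and the diffusion together at the beginning of a block, and couple them synchronously. Gronwall's inequality bounds the expected error within the block by $C(\sqrt\alpha+\max_i\|y_i-y_i'\|)$. Telescope over the blocks. By Lemma B.1, these errors and the initial error propagate with geometrically decreasing weights. ∎

The realized feedback depends on the noise, so we need concentration that is uniform over controls. Fix the starting points of all devices, and put
$$
\Xi_t(y)=\operatorname{avg}_k\big(X_t^{(k)}(y)-EX_t^{(k)}(y)\big).
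$$

**Lemma B.3.** *For large $n$, with probability at least $1-e^{-2\Lambda}$, all $t\le H$ and all controls $y,y'$ satisfy*
$$
\|\Xi_t(y)\|\le\frac{\Lambda^3}{\sqrt n},\qquad\|\Xi_t(y)-\Xi_t(y')\|\le\frac{\Lambda^3e^{\alpha\beta t}}{\sqrt n}\max_{i\le t}\|y_i-y_i'\|+\frac1n.
$$

*Proof.* By (8), the summands of $\Xi_t(y)$ are independent and uniformly sub-Gaussian. By induction,
$$
\|X_t(y)-X_t(y')\|\le e^{\alpha\beta t}\max_{i\le t}\|y_i-y_i'\|.
$$
Take a net of $B(0,R)^H$ of mesh $e^{-\alpha\beta H}/(10n)$ in the maximum norm. Its log-cardinality is at most $C\Lambda^4/c_1$.

For a fixed $t$ and a fixed net point or pair of net points, Hoeffding's inequality gives the two bounds with $\Lambda^3/2$ in place of $\Lambda^3$ and without the term $1/n$. The failure probability is at most $Ce^{-c\Lambda^6}$. Take a union bound. Rounding a control to the net changes $\Xi_t$ by at most $1/(5n)$, which proves the lemma. ∎

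## Appendix C: Proof of Lemma III.6

Averaging (1) shows that $\bar z_t$ is a vector of norm at most $G/\lambda$ plus a Gaussian vector of coordinate variance at most $2\tau/(\lambda n)$. In (8), the vectors $N_t$ of different devices are independent. Gaussian concentration therefore shows that all states up to round $T$ are bounded, except with probability $CTe^{-cn}$.

Apply Lemma B.3 conditionally from each round up to $T$. The total failure probability is at most $CTe^{-cn}+(T+1)e^{-2\Lambda}\le\delta/2$. We work on the remaining event.

Freeze the realized sequence $\bar z_t$ and use it as the control in (10), with fresh noise and $Y_0\sim N(0,I)$. Let $\rho_s^{(k)}$ be the resulting density for device $k$. Let $\nu(s)$ be the average of the means of these densities.

For a given $t$, restart the chains from the actual state at round $\max\{0,t-H\}$. By Lemma B.3, $\bar z_t$ is within $\Lambda^3/\sqrt n$ of their average mean under the frozen control. Lemma B.2 compares that mean with $\nu(\alpha t)$. Thus
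$$
\|\bar z_t-\nu(\alpha t)\|\le C\big(e^{-c\alpha\min\{t,H\}}+\sqrt\alpha\big)+\Lambda^3/\sqrt n.
$$
For large $C_3$ and $n$, both $e^{-c\alpha H}$ and $\Lambda^3/\sqrt n$ are at most $\sqrt\alpha$. Since $\nu$ is $C$-Lipschitz, the first part of (3) follows.

Define
$$
V_k=\nabla\log\frac{\rho_s^{(k)}}{\pi_k^{\nu(s)}},\qquad\mathcal I=\operatorname{avg}_k\int\|V_k\|^2\rho_s^{(k)},\qquad\bar V=\operatorname{avg}_k\int V_k\,\rho_s^{(k)},
$$
$$
\mathcal E=\operatorname{avg}_k\mathrm{KL}\big(\rho_s^{(k)}\|\pi_k^{\nu(s)}\big)+\Phi(\nu(s)).
$$
The logarithmic Sobolev and transport inequalities give (4). The quadratic upper bound on $F_k$ gives $\mathcal E(0)\le C$.

On an interval where the control equals a constant $m$, we have $\nu'=-\tau\bar V+\kappa(m-\nu)$. Since $\|\bar V\|\le\sqrt{\mathcal I}$, this gives the second part of (3). On the same interval,
$$
\mathcal E=\operatorname{avg}_k\mathrm{KL}\big(\rho_s^{(k)}\|\pi_k^m\big)+\Phi(m)-\frac{\|m-\nu\|^2}{2\kappa}.
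$$
By the entropy dissipation identity for Langevin diffusions [18], the $k$th divergence here has derivative
$$
-\tau\int\big\|V_k+(\nu-m)/\kappa\big\|^2\rho_s^{(k)}.
$$
Substituting this and using $\tau=\kappa^2$, we obtain
$$
\mathcal E'=-\tau\mathcal I+\kappa\langle\bar V,m-\nu\rangle\le-\tfrac\tau2\mathcal I+\tfrac12\|m-\nu\|^2.
$$
This proves (5). ∎

## Appendix D: Proof of Lemma III.7

We show that two slightly different runs cannot both stay near $y_0$. This idea comes from the analysis of perturbed gradient descent [20]. Here the global model has memory, which we represent by a self-adjoint operator. Rounds are counted from the start of the epoch.

*Step 1: An unstable mode.* Let $\mathcal H$ be the direct sum of the mean-zero subspaces of $L^2(\pi_k^{y_0})$, with the averaged inner product. Let $-\mathcal A$ be the direct sum of the generators of (10) with constant control $y_0$. The operator $\mathcal A$ is self-adjoint, with quadratic form $\tau\operatorname{avg}_k\int\|\nabla g_k\|^2d\pi_k^{y_0}$. The Poincaré inequality gives $\mathcal A\succeq cI$.

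For $v\in\mathbb R^d$, let $l_v\in\mathcal H$ consist of the centered functions $\langle v,x\rangle$. Define $\mathcal Bv=\tau^{-1/2}\mathcal A^{1/2}l_v$. This is an isometry from $\mathbb R^d$ into $\mathcal H$. Let $J_s^{(k)}=\partial Y_s/\partial Y_0$ be the Jacobian along the stationary diffusion. The formula for the quadratic form gives
$$
K(s):=\operatorname{avg}_kEJ_s^{(k)}=\mathcal B^*e^{-s\mathcal A}\mathcal B.
$$
In particular, $\|K(s)\|\le1$.

Set $\mathcal P=e^{-\alpha\mathcal A}+\epsilon\mathcal B\mathcal B^*$. Choose a unit vector $v_0$ with $v_0^T\Sigma(y_0)v_0\ge2\kappa$, and put $\psi=\mathcal A^{-1}\mathcal Bv_0$. Then $\|\psi\|\le C$, and
$$
a:=\langle\psi,\mathcal A\psi\rangle=\langle\mathcal B^*\psi,v_0\rangle=v_0^T\Sigma(y_0)v_0/\tau\ge2/\kappa.
$$
It follows that
$$
\langle\psi,(\mathcal P-I)\psi\rangle\ge-\alpha a+\alpha\kappa a^2\ge2\alpha/\kappa.
$$
Since $\mathcal B\mathcal B^*$ has rank $d$, the spectrum of $\mathcal P$ above $1$ consists of at most $d$ eigenvalues. The largest one, $r_0$, lies in $[1+c\alpha,1+\epsilon]$. By the pigeonhole principle, there is $r\in[1+c\alpha/2,r_0)$ at distance at least $c'\alpha$ from the spectrum, for a constant $c'>0$.

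Let $\varphi$ be an eigenvector for $r_0$. Then $\mathcal B^*\varphi\ne0$, because $e^{-\alpha\mathcal A}\preceq I$. Put $v=\mathcal B^*\varphi/\|\mathcal B^*\varphi\|$.

*Step 2: A second run.* Let $h=1/(10\sqrt n)$ and $t_1=\lceil s_1/\alpha\rceil$, where the constant $s_1$ is chosen below. Put $f_t=hv$ for $t_1<t\le t_1+\ell$, and $f_t=0$ otherwise.

Define a second run, with global models $\bar z_t'$, by adding $\epsilon f_t/((1-\epsilon)\sqrt{2\alpha\tau})$ to every $\zeta_t^{(k)}$. The total squared shift is at most $4nh^2$. So the laws of the two runs differ by at most $1/10$ in total variation.

In terms of the original noise, the two runs are the controlled chains with $y_t=\bar z_t$ and $y_t'=\bar z_t'+f_t$. We show that, on the event of Lemma B.3, they cannot both stay in $B(y_0,\eta)$ for $H$ rounds. The probability that the first run stays is then at most $(1+e^{-2\Lambda}+1/10)/2\le2/3$, as required.

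Suppose that both stay, with $h\le\eta\le1$. Put $\Delta_t=y_t'-y_t$ for $1\le t\le H$, and $\Delta_t=0$ for $t>H$. Then $\Delta_t=0$ for $t\le t_1$. Apart from the shift, each round multiplies the largest discrepancy between corresponding devices by at most $1+\alpha\beta$. Hence
$$
\|\Delta_{t_1+j}\|\le Ch\,e^{\alpha\beta j}.\tag{11}
$$

*Step 3: Linearization.* For $t_1<t\le H$,
$$
\Delta_t=f_t+\sum_{t_1<i\le t}D_{t,i}\Delta_i+\Xi_t(y')-\Xi_t(y).\tag{12}
$$
Here $D_{t,i}$ is the derivative of $\operatorname{avg}_kEX_t^{(k)}$ in the $i$th control, averaged along the segment from $y$ to $y'$. At each control on this segment, the derivative equals
$$
\epsilon\operatorname{avg}_kE\prod_{j=i}^{t-1}(1-\epsilon)\big(I-\alpha\nabla^2F_k(X_j^{(k)})\big),
$$
with later factors on the left. Lemma B.1 gives $\|D_{t,i}\|\le C\epsilon$.

All controls on the segment lie within $2\eta$ of $y_0$. By Lemma B.2, for $i>t_1$,
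$$
\operatorname{avg}_kW_1\big(X_i^{(k)},\pi_k^{y_0}\big)\le C(e^{-cs_1}+\sqrt\alpha+\eta).
$$
Couple the chain at round $i$ optimally with the stationary diffusion, and use the same noise afterwards. The Jacobian of the diffusion solves $J'=-(\nabla^2F_k(Y)+\kappa I)J$, and the Hessian is bounded and Lipschitz. Apply Gronwall's inequality first to the paths and then to their Jacobians. For any fixed $S$ and $0<\alpha(t-i)\le S$, this gives
$$
\big\|D_{t,i}-\epsilon K(\alpha(t-i-1))\big\|\le\epsilon\,C_S\,(e^{-cs_1}+\sqrt\alpha+\eta).\tag{13}
$$

Define
$$
u_t=\epsilon\sum_{t_1<i\le t}e^{-\alpha(t-i)\mathcal A}\mathcal B\Delta_i,\qquad g_t=\Delta_t-\mathcal B^*u_{t-1}.
$$
Then $u_{t_1}=0$ and $\|u_t\|\le3\epsilon H$. For all $t>t_1$,
$$
u_t=\mathcal Pu_{t-1}+\epsilon\mathcal Bg_t.\tag{14}
$$
For sequences, we use the weighted norm $\|u\|_*=\alpha\sum_{j\ge1}r^{-j}\|u_{t_1+j}\|$. By (12), there are three contributions to $\|g-f\|_*$.

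- *The kernel error.* Use (13) for short lags and $\|D_{t,i}\|\le C\epsilon$ for long ones. This contribution is at most $\iota\|\Delta\|_*$, where
$$
\iota=\epsilon+C_S(e^{-cs_1}+\sqrt\alpha+\eta)+Ce^{-cS}.
$$
We can make $\iota$ as small as we wish by choosing $S$, then $s_1$ and $\eta$, and then $n$.
- *The fluctuations.* By Lemma B.3 and (11), their difference at round $t_1+j$ is at most $C\Lambda^3n^{-1/2}\min\{1,n^{-1/2}e^{2\alpha\beta j}\}$. Use $\min\{1,x\}\le x^{c''}$, with $c''\in(0,1)$ so small that $e^{2c''\alpha\beta}\le\sqrt r$. This contribution is at most $C\Lambda^3n^{-1/2-c''/2}$.
- *The rounds after $H$.* There $g_t=-\mathcal B^*u_{t-1}$. They contribute at most $C\alpha H\,e^{-c(\alpha H-s_1)}$, which is $O(\Lambda/n)$ for large $C_3$.

For large $n$, the last two contributions total at most $\iota h$. Thus
$$
\|g-f\|_*\le\iota\,(\|\Delta\|_*+h).\tag{15}
$$

*Step 4: A contradiction.* Split $u=u^-+u^+$ according to the spectrum of $\mathcal P$ below and above $r$. Since $u_{t_1}=0$, delaying $u$ by one round divides its weighted norm by exactly $r$. Since $\mathcal P\succeq0$, equation (14) gives
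$$
\|u^-\|_*\le(1-c'\alpha/r)\|u^-\|_*+\epsilon\|g\|_*,
$$
$$
(1+c'\alpha/r)\|u^+\|_*\le\|u^+\|_*+\epsilon\|g\|_*.
$$
These norms are finite because $u$ is bounded. Hence $\|\Delta\|_*\le\|u\|_*+\|g\|_*\le C_*\|g\|_*$, where $C_*$ does not depend on $S$, $s_1$ or $\eta$. Since $\|f\|_*\le2h$, inequality (15) yields
$$
\|g-f\|_*\le2\iota(2C_*+1)h\qquad\text{whenever }\iota C_*\le\tfrac12.\tag{16}
$$

On the other hand, take the inner product of (14) with $\varphi$. Since $u$ is bounded and $r_0>1$, we obtain $\sum_{j\ge1}r_0^{-j}\langle v,g_{t_1+j}\rangle=0$. As $r<r_0\le1+\epsilon$,
$$
\|g-f\|_*\ge\alpha\sum_{j=1}^\ell r_0^{-j}h\ge e^{-2}h.
$$
This contradicts (16) when $\iota$ is small. ∎

## Appendix E: Proof of Corollary III.3

The choice of $\xi$ gives $\operatorname{dist}(\bar z_T,\mathcal M)\le\mu/(2\beta)\le1$. The subsequent rounds are gradient steps on $F$.

Let $p\in\mathcal M$ be nearest to $x$, and suppose that $v=x-p$ has norm at most $\mu/(2\beta)$. Taylor expansion at $p$ gives
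$$
\langle\nabla F(x),v\rangle\ge2F(x)-\beta\|v\|^3\ge\tfrac\mu2\|v\|^2.
$$
Therefore
$$
\|v-\alpha\nabla F(x)\|^2\le(1-\alpha\mu+\alpha^2\beta^2)\|v\|^2=\Big(1-\frac{\mu^2}{4\beta^2}\Big)\|v\|^2.
$$
The claim follows by induction. ∎

## Appendix F: Proof of Lemma IV.4

Run the local chains $X_j$ from $x$ and $X_j'$ from $0$ with the same noise. By **A4**, $\nabla F_k(0)=0$ and $EX_j'=0$. Suppose that, for some $p\ge0$ and all $S>0$,
$$
P\big(\|X_j-X_j'\|\le e^{-\mu_0\alpha j}\|x\|\text{ for all }j\le S/\alpha\big)\ge1-p(1+S).\tag{17}
$$
We first show that the lemma follows if
$$
p\le c\min\{\tau,1\}^C.\tag{18}
$$
In this part, the constants depend only on $\beta,\lambda,G,\mu_0,a$, and not on $d$ or $\tau$. For $\tau=0$ we have $p=0$ and the claim is immediate, so let $\tau>0$.

*Long rounds.* Let $S_1=C(1+\log_+(1/\tau))$, with $C$ large. On the event in (17), after $\lceil S_1/\alpha\rceil$ steps the chains are within an arbitrarily small constant multiple of $\sqrt\tau$. By (9) and (18), their laws then differ by at most $\lambda a/(16G)$ in total variation whenever $\alpha j\ge S_1+3$.

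Put $G_k(w)=\lambda w-\nabla F_k(w)$, which has norm at most $G$. Then
$$
EX_q=(1-\alpha\lambda)^qx+\alpha\sum_{j<q}(1-\alpha\lambda)^{q-1-j}\big(EG_k(X_j)-EG_k(X_j')\big).
$$
The terms with $\alpha j\ge S_1+3$ total at most $a/8$. The remaining terms, including the first, total at most $a/4$ once $\alpha q\ge S:=S_1+C$. Hence $\|EX_q\|\le a/2$, which suffices because $c_0\le1/3$.

*Short rounds.* Let $\alpha q\le S$. The bound $\|X_q-X_q'\|\le e^{\beta\alpha q}\|x\|$ always holds. So (17) gives
$$
\|EX_q\|\le\big(e^{-\mu_0\alpha q}+2p(1+S)\beta\alpha q\,e^{\beta S}\big)\|x\|.
$$
Since $\alpha q\le Ss$ and $1-e^{-\mu_0\alpha q}\ge cs$, condition (18) makes this at most $(1-c_0s)\|x\|$.

It remains to verify (17) and (18). We use a maximal inequality for the scalar recursion $N_j=(1-\alpha m)N_{j-1}+\sqrt{2\alpha\tau}\,\zeta_j$, where $N_0=0$ and $0<m\le\beta$:
$$
P\Big(\max_{j\le S/\alpha}|N_j|\ge r\Big)\le C(1+S)e^{-cr^2/\tau}.\tag{19}
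$$
To prove it, split time into blocks of $\ell$ steps. On each block, summation by parts bounds $|N_j|$ by its initial value plus twice the largest partial sum of the noise. Gaussian tails and Lévy's inequality then give (19).

*Case 1.* We have $\nabla^2F_k\succeq\mu_0I$ on $B(0,2a)$. Let $N_j$ be the vector version of the recursion, with $m=\mu_0$, and put $U_j=X_j-N_j$. While $\|U_{j-1}\|\le a$,
$$
\|U_j\|\le(1-\alpha\mu_0)\|U_{j-1}\|+2\alpha\beta\|N_{j-1}\|.
$$
The same holds for $X_j'$. As long as $\|N_j\|\le\mu_0a/(2\beta)$, both chains therefore remain in $B(0,2a)$, where they contract. By (19), condition (17) holds with $p=Ce^{-c/\tau}$, where the constants may now depend on $d$. This satisfies (18) for small $\tau$.

*Case 2.* The chains contract until one of them enters a ball $B(\pm4e_1,1)$. Entering requires the first coordinate of its Gaussian part to reach $2$ in absolute value. So (19) gives (17) with $p=Ce^{-c/\tau}$, with constants independent of $d$.

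We also need a bound that is uniform in $\tau$. Until entry, $X_j=(1-\alpha)^j(x+W(t_j))$, for a standard Brownian motion $W$ and deterministic times $t_j$. Entry by step $S/\alpha$ forces $W$ to hit $B(\pm4ue_1,2u)$ for some $u\in[1,e^{2S}]$.

These balls are covered by $O(1+S)$ balls $B(\pm4u_ie_1,3u_i)$, where $u_i=(7/6)^i$. For $d\ge3$, Brownian motion from zero ever hits any given one of them with probability $(3/4)^{d-2}$. The same argument applies to $X_j'$. Taking the geometric mean of the two bounds, (17) holds with
$$
p=Ce^{-c/\tau}(3/4)^{d/2}.
$$
For a sufficiently large fixed $d$, this satisfies (18) for every $\tau$. ∎

## Appendix G: Proof of Theorem V.1

Choose $\gamma>0$ so small that $\mathcal M\subset\{r_1+2\gamma<|x|<r_2-2\gamma\}$ and
$$
F'(r_1+u)-\lambda u\ge0\ge F'(r_2+u)-\lambda u\qquad\text{for }|u|\le\gamma.\tag{20}
$$
Let $N_t=(1-\alpha_t\lambda)N_{t-1}+\sigma_t\zeta_t$, with $N_0=0$. By **A2**, $|x_t-N_t|\le G/\lambda$. Put $v_*=\gamma^2/(2\log(4T))$. Let $t_*$ be the last $t\le T$ with $\operatorname{Var}N_t>v_*$, or zero if there is none. This time is deterministic.

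Let $N'$ follow the same recursion, restarted from zero at $t_*$. Its variance is at most $v_*$ up to time $T$. A union bound shows that $\max_t|N_t'|\le\gamma$ with probability at least $1/2$. This event is independent of $x_{t_*}$.

After $t_*$, the process $U_t=x_t-N_t'$ satisfies
$$
U_t=U_{t-1}-\alpha_t\big(F'(U_{t-1}+N_{t-1}')-\lambda N_{t-1}'\big).
$$
The right-hand side is nondecreasing in $U_{t-1}$. On the event above, (20) and the evenness of $F$ show that both $[-r_1,r_1]$ and $[r_2,\infty)$ are invariant for $U$. If $U_T$ lies in either set, then $\operatorname{dist}(x_T,\mathcal M)>\gamma$.

If $t_*=0$, then $U$ starts in the first set, and the failure probability is at least $1/2$. Otherwise,
$$
P(x_{t_*}\ge r_2)\ge P(N_{t_*}\ge r_2+G/\lambda)\ge c\,e^{-(r_2+G/\lambda)^2/v_*}\ge c'T^{-C}.
$$
Multiplying by $1/2$ proves the theorem. ∎
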